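# Inconsistency of the Dawid and Skene Estimator for Laissez-Faire Crowdsourcing and Its Repair by Worker Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

On open crowdsourcing platforms, most workers label only a few tasks. We ask whether maximum likelihood recovers the ground truth if enough such workers are hired. For the Dawid and Skene (DS) model it need not, even when the model is correct and the number of labels per task tends to infinity. If each worker gives $N$ labels, the worst-case limiting error rate is of exact order $1/N$. For weak crowds we find a sharp threshold, above which the estimator is consistent and below which it loses an entire class. Neither additive smoothing nor a fixed prior restores consistency in general. The worker clustering model of Imamura, Sato, and Sugiyama does. Its error rate is exponentially small in the number of labels per task, and for crowds without adversaries this holds for every number of clusters, however misspecified.

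## 1. Introduction

The usual protection against unreliable crowd workers is to collect many labels for each task and aggregate them. The standard method, due to Dawid and Skene (1979), fits one confusion matrix to each worker by maximum likelihood. Imamura et al. (2018) drew attention to the *laissez-faire setting*, in which most workers give very few labels. They observed that the DS model performs poorly there, and they proposed the worker clustering (WC) model, in which the workers share $L$ confusion matrices.

Their minimax lower bound applies to all estimators, so it cannot separate the two methods. Moreover, in their synthetic experiments, fewer labels per worker also means fewer labels per task. This leaves a basic question: *can many workers make up for few labels per worker?* We answer it for both models.

For the DS model, they cannot in general. The individual confusion matrices are obviously not estimable, but one might expect their estimation errors to average out. Instead, the likelihood rewards labelings that make the workers easy to overfit, and this reward accumulates as fast as the evidence does. Suppose that every worker labels two binary tasks with accuracy 80%, and that the class proportions are 0.1 and 0.9. As the number of labels per task grows, the error rate of majority voting tends to zero, while that of the DS estimator tends to 34.4%. We determine up to constants when such failure occurs and how large it can be, and we find the exact threshold for weak crowds.

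For the WC model, they can, and the workers need not form clusters at all. The reason is a data processing inequality that remains valid when the model is misspecified.

All our results concern global maximizers of the likelihood or of its variational bound. We make no claim about the local optima reached by the EM algorithm, which for the DS model may be better than the global one.

## 2. Related Work

**Table 1.** Guarantees for label aggregation.

| | Estimator | Confusion matrices | Labels per worker | Result |
|---|---|---|---|---|
| Gao and Zhou (2013) | DS | one-coin | growing | exponential rate |
| Zhang et al. (2014), Gao et al. (2016) | DS | general | growing | exact recovery, optimal exponent |
| Karger et al. (2011), Ok et al. (2016) | message passing | one-coin | bounded | exponential rate |
| Imamura et al. (2018) | DS, WC | general | any | lower bound, experiments |
| This work | DS | general | bounded | error floor, sharp threshold |
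| This work | WC | general | bounded | exponential rate under misspecification |

The guarantees for the DS estimator in Table 1 rely on estimating every worker accurately. With $n$ tasks and $m$ workers, Gao and Zhou (2013) assume complete data and $n\ge m^2\log n$. Zhang et al. (2014) obtain exact recovery by an efficient algorithm when $N\rho_{\min}\gtrsim\log m$, where $\rho_{\min}$ is the smallest class proportion. We show that consistency of the global maximizer is decided already at $N\rho_{\min}\asymp1$. Bounded workloads have been analyzed for message passing, and Ok et al. (2016) prove it optimal for the one-coin model with a known distribution of abilities and enough labels per task. Worker clustering was also proposed by Venanzi et al. (2014) and Moreno et al. (2015). We know of no earlier error bound for it that allows an arbitrary number of clusters.

Van Leemput and Sabuncu (2014) and He (2026) report failures of a DS-type method in image segmentation, including failures under class imbalance. There a few raters label everything, which is the opposite of our regime.

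The DS failure is an incidental parameter problem in the sense of Neyman and Scott (1948), and estimating a mixing distribution is the remedy of Kiefer and Wolfowitz (1956). In our case the target is a discrete labeling, and the mixture may be wrong. The reduction to a function of the overlap matrix follows Bickel and Chen (2009); see also Flynn and Perry (2020). The bias expansions for empirical entropy are classical (Miller, 1955; Paninski, 2003). Ver Steeg et al. (2014) describe a different failure of clustering by mutual information. Data processing has been used to identify the truth in peer prediction (Kong and Schoenebeck, 2019), including with a constant number of tasks (Kong, 2020).

## 3. Dawid and Skene Model

There are $n$ tasks with ground truth $G\in[K]^n$, where $K\ge2$. The class frequencies $\rho^n$ of $G$ converge to a vector $\rho$ with $\rho_{\min}>0$.

The $m$ workers are independent. Worker $j$ draws a confusion matrix $\pi^j$ from a distribution $\mathcal P$, called the *crowd*. She independently draws a workload $N_j\ge1$ from a distribution whose largest value is $N_{\max}$, with $2\le N_{\max}<\infty$. She then picks $N_j$ distinct tasks uniformly at random, and answers $X_{i,j}=x$ on a picked task $i$ with probability $\pi^j_{G_i,x}$, independently across tasks. Constant workloads and truncated Zipf workloads, the two settings of Imamura et al. (2018), are both included. We write $\pi_g$ for row $g$ of $\pi\sim\mathcal P$.

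**Assumption 1.** Almost surely, all entries of $\pi$ are at least some $\eta>0$. For $g\ne h$, we have $\mathbb P(\pi_g\neq\pi_h)>0$.

The crowd and the workload distribution are fixed, while

$$n\to\infty,\qquad r:=m/n\to\infty$$

at arbitrary rates. Thus the number of labels per task, which is of order $r$, diverges. The likelihood does not depend on the names of the classes, so we use the error rate

$$\mathscr L(\hat G,G)=\min_{\sigma}\frac1n\sum_{i=1}^n\mathbf 1\{\hat G_i\ne\sigma(G_i)\},$$

where $\sigma$ ranges over permutations of $[K]$.

The *DS estimator* $\hat G^{\rm DS}$ maximizes the marginal likelihood of $X$ over the class prior and $m$ unrestricted confusion matrices. It then returns the posterior mode of $G$. Ties are broken arbitrarily.

For a candidate labeling $A\in[K]^n$, let $Q^A_{ga}$ be the fraction of tasks with $G_i=g$ and $A_i=a$. Then $\mathscr L(A,G)=\ell(Q^A)$, where $\ell(Q)=1-\max_\sigma\sum_gQ_{g,\sigma(g)}$. Let $\mathcal Q(\rho)$ be the set of nonnegative $K\times K$ matrices with row sums $\rho$. We write $p_a$ for the sum of column $a$ of $Q$.

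If worker $j$ picked the tasks $i_1,\dots,i_{N_j}$, her *record* under $A$ is

$$z_j(A)=\big((A_{i_t},X_{i_t,j})\big)_{t\le N_j}.$$

We call the two components of each pair the label and the answer. Let $\mathcal Z$ be the finite set of records whose length is a possible workload. For a record $z$, let $M_{ax}$ count the pairs $(a,x)$, and let $M_a=\sum_xM_{ax}$. Maximizing over the confusion matrices gives

$$F(A):=\max_{\pi^1,\dots,\pi^m}\log p(X\mid A,\pi^1,\dots,\pi^m)=\sum_js(z_j(A)),\qquad s(z)=\sum_{a,x}M_{ax}\log\frac{M_{ax}}{M_a}.$$

Finally, let $w(Q)$ be the law of the following random record $Z=((a_t,x_t))_{t\le N}$. Draw $N$ and $\pi$ as above, draw pairs $(g_t,a_t)$ independently from $Q$, and draw $x_t\sim\pi_{g_t}$.

## 4. Error Analysis

Define the polynomial

$$\Phi(Q)=\mathbb E_{Z\sim w(Q)}\,s(Z).$$

Let $\mathcal Q^*(\rho)$ be its set of maximizers on $\mathcal Q(\rho)$. Let $e_-(\rho)$ and $e_+(\rho)$ be the minimum and maximum of $\ell$ on $\mathcal Q^*(\rho)$.

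**Theorem 1.** *The distance from $Q^{\hat G^{\rm DS}}$ to $\mathcal Q^*(\rho)$ tends to zero in probability. In particular,*

$$e_-(\rho)-o_P(1)\le\mathscr L(\hat G^{\rm DS},G)\le e_+(\rho)+o_P(1).$$

The proof is in Appendix A. The next theorem shows that this limiting error is positive for every crowd as soon as one class is sufficiently rare.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) There is $\delta>0$, depending only on the crowd and the workload distribution, such that for every $\rho$, all column sums of every $Q\in\mathcal Q^*(\rho)$ are at least $2\delta$. Hence $e_-(\rho)\ge\delta$ whenever $\rho_{\min}\le\delta$.*

*(b) Suppose that every worker labels $N$ tasks. There are $c,C>0$, depending only on the crowd, such that for all $N\ge2$ and all $\rho$,*

$$
\begin{aligned}
e_-(\rho)&\ge c/N&&\text{if }N\rho_{\min}\le c,\\
e_+(\rho)&\le C/N&&\text{always},\\
e_+(\rho)&=0&&\text{if }N\rho_{\min}\ge C.
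\end{aligned}
$$

Thus the DS estimator never reports a class much rarer than $1/N$. If a true class is rarer than that, its label is given to other tasks.

Balanced classes do not remove the problem. To find the exact boundary, we consider weak crowds and let $N\to\infty$ after the limit in Theorem 1. Define

$$\psi(\lambda)=\mathbb E[Y\log Y]-\lambda\log\lambda,\qquad Y\sim{\rm Poisson}(\lambda),$$

$$\kappa_K=\max_{\lambda>0}\big\{K\psi(\lambda/K)-\psi(\lambda)\big\}-\frac{K-1}2 .$$

Appendix B shows that the maximum is attained and that $\kappa_K>0$.

**Theorem 3.** *Fix $\rho$. Suppose that every worker labels $N$ tasks and that $\pi_{gx}=1/K+\Delta_{gx}/\sqrt N$. Here $\Delta$ is a bounded random matrix with zero row sums whose law does not depend on $N$. Put*

$$D_{gh}=\lim_{N\to\infty}N\,\mathbb E\,{\rm KL}(\pi_g\|\pi_h)=\frac K2\,\mathbb E\|\Delta_g-\Delta_h\|_2^2,\qquad \gamma=\min_{g\ne h}\frac{\rho_g\rho_h}{\rho_g+\rho_h}D_{gh}.$$

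*(a) If $\gamma>\kappa_K$, then $e_+(\rho)=0$ for all sufficiently large $N$.*

*(b) If $0<\gamma<\kappa_K$, then $\liminf_{N\to\infty}e_-(\rho)\ge\rho_{\min}$.*

Theorems 2 and 3 are proved in Appendix B. The mechanism is as follows. A label that each worker meets many times earns $(K-1)/2$ in log-likelihood per worker from overfitting. A label that she meets only a few times can earn $\kappa_K$ more. Merging the two closest true classes costs $\gamma$ and frees one label for this purpose.

It is natural to try regularization, which replaces $s$ by another score. We say that a crowd has *no adversaries* if, for all $g\ne h$, we have $\pi_{gg}\ge\pi_{hg}$ almost surely, with strict inequality with positive probability. Spammers and biased workers are allowed.

**Proposition 4.** *Suppose that every worker labels $N\ge2$ tasks. Let $\tilde s$ be either*

$$\tilde s(z)=\max_\Lambda\sum_{a,x}(M_{ax}+\alpha_{ax})\log\Lambda_{ax}\qquad\text{or}\qquad\tilde s(z)=\log\int\prod_{a,x}\Lambda_{ax}^{M_{ax}}\,d\nu(\Lambda).$$

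*Here $\Lambda$ ranges over positive stochastic matrices, the $\alpha_{ax}>0$ are fixed pseudo-counts, and $\nu$ is a fixed prior under which the rows are not almost surely all equal. Then there are a class prior $\rho$ and a crowd of identical workers, with no adversaries and satisfying Assumption 1, with the following property. Every estimator that maximizes $\sum_j\tilde s(z_j(A))$ to within $O(n)$ has error rate at least a positive constant, with probability tending to one.*

The proof is in Appendix A. The counterexamples use weak and biased workers. The next section shows that the WC model handles these crowds too.

## 5. Worker Clustering Model

The WC model posits that $\pi^j$ equals $\Lambda^l$ with probability $\tau_l$, for $l\in[L]$, and estimates $\nu=(\tau,\Lambda)$ from the data. The likelihood of a record is

$$f_\nu(z)=\sum_{l=1}^L\tau_l\prod_t\Lambda^l_{a_tx_t}.$$

We do not assume that the true crowd has this form.

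We let $\hat G^{{\rm WC},L}$ denote either of two estimators. The first maximizes the marginal likelihood over $\nu$ and the class prior, and returns the posterior mode of $G$. The second maximizes the mean-field evidence lower bound, jointly over these parameters and over product distributions of the ground truths and cluster memberships. It returns the mode of the fitted distribution of $G$.

Let $w^*=w({\rm diag}\,\rho)$ be the law of a record under the true labels. We call $L$ *admissible* if no maximizer $\nu$ of $\mathbb E_{w^*}\log f_\nu(Z)$ has two rows $g\ne h$ that coincide in every cluster. In words, the best fit does not treat two classes as one when it is given the truth.

**Theorem 5.** *Under Assumption 1, there is $c>0$, depending on the crowd, the workload distribution, and $\rho$, such that with probability tending to one,*

$$\mathscr L(\hat G^{{\rm WC},L},G)\le e^{-cr}\qquad\text{simultaneously for all admissible }L.$$

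*Moreover, the following hold.*

*(a) If the crowd has no adversaries, every $L\ge1$ is admissible.*

*(b) For any crowd, $L$ is admissible if $\mathcal P$ has at most $L$ support points, or if $L\ge L_0:=\binom{N_{\max}+K^2-K}{N_{\max}}$.*

The proof is in Appendix C. The bound gives exact recovery, up to the names of the classes, once $r$ exceeds a constant multiple of $\log n$. Its exponent has the right order, since an expected fraction $e^{-O(r)}$ of the tasks receives no label. Admissibility is exactly the condition under which the limiting objective has no wrong maximizer (Lemma 9).

Because the bound is simultaneous, in case (a) one may choose $L$ from the data in any way, for instance by the criterion of Imamura et al. (2018). One may even take $L=m$. The WC model then has as many confusion matrices as the DS model. It still succeeds, because each worker's likelihood is averaged over a shared distribution of matrices instead of being maximized over her own.

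## 6. Examples

For two labels per worker, the limiting error has a closed form.

**Proposition 6.** *Let $K=N=2$. Suppose that a worker is correct with the same probability $\theta$ on both classes, and put $q=\mathbb E(2\theta-1)^2\in(0,1)$. Then*

$$\mathscr L(\hat G^{\rm DS},G)\longrightarrow\frac{(|\rho_1-\rho_2|-q)_+}{2(1-q)}\qquad\text{in probability}.$$

The proof is in Appendix A, and Table 2 evaluates the formula.

**Table 2.** Limiting error rate (%) of the DS estimator for identical workers with accuracy $\theta$. In every cell, the limit is zero for majority voting and for the WC estimator with any $L$.

| $\rho_{\min}$ | $\theta=0.7$ | $\theta=0.8$ | $\theta=0.9$ |
|---|---|---|---|
| 0.30 | 14.3 | 3.1 | 0 |
| 0.10 | 38.1 | 34.4 | 22.2 |
| 0.05 | 44.0 | 42.2 | 36.1 |

For weak workers of the same type and balanced classes, Theorem 3 has $\gamma=Nq/2$. Numerical evaluation gives $\kappa_2\approx0.11$, with the maximum near $\lambda=3.3$. Thus, for large $N$, the limiting error jumps from $0$ to the chance level $1/2$ as $Nq$ falls below $2\kappa_2\approx0.22$.

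## 7. Conclusions

When workers give few labels, the DS likelihood can prefer a wrong labeling no matter how many workers are hired. The worst-case error is of order $1/N$, and for weak crowds the failure begins at the explicit threshold $\kappa_K$. Learning a shared distribution of confusion matrices removes the failure, and without adversaries the number of clusters is irrelevant to consistency. We have not determined the best constants in Theorems 2 and 5, or the cost of computing the maximizers.

## Appendix A. Proofs of Theorem 1 and Propositions 4 and 6

Let $\hat w(A)$ be the empirical distribution of $z_1(A),\dots,z_m(A)$. Hoeffding's inequality and a union bound give

$$\mathbb P\Big(\max_A\|\hat w(A)-\mathbb E\hat w(A)\|_\infty>\delta\Big)\le2|\mathcal Z|K^ne^{-2m\delta^2}\to0 .$$

The law $w(Q^A)$ corresponds to picking tasks with replacement, so it is within $N_{\max}^2/n$ of $\mathbb E\hat w(A)$. Therefore

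$$\max_A\|\hat w(A)-w(Q^A)\|_\infty\to0\quad\text{in probability}.\tag{1}$$

**Lemma 7.** *Let $T$ be a continuous function of a distribution on $\mathcal Z$. If $T(\hat w(\hat G))\ge\max_AT(\hat w(A))-o(1)$, then $Q^{\hat G}$ converges in probability to the set of maximizers of $T\circ w$ on $\mathcal Q(\rho)$.*

*Proof.* By (1) and uniform continuity, $T(w(Q^{\hat G}))\ge\max_AT(w(Q^A))-o_P(1)$. The set $\{Q^A:A\in[K]^n\}$ converges to $\mathcal Q(\rho)$ in Hausdorff distance. The claim follows by compactness. ∎

**Proof of Theorem 1.** Let $\hat p$ be the fitted model. Since $\hat G^{\rm DS}$ is its posterior mode, for every $A$ we have

$$F(\hat G^{\rm DS})\ge\log\hat p(X,\hat G^{\rm DS})\ge\log\hat p(X)-n\log K\ge F(A)-2n\log K .$$

The last step compares $\hat p$ with the model that has the uniform class prior and the best confusion matrices for $A$. Since $n/m\to0$, Lemma 7 applies with $T(w)=\langle w,s\rangle$. ∎

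**Proof of Proposition 4.** First, we find an answer $x$ such that $\tilde s$ is not constant on the records whose answers all equal $x$.

For pseudo-counts, any $x$ works. Put $\alpha_a=\sum_{x'}\alpha_{ax'}$. On these records $\tilde s$ equals, up to a constant,

$$\sum_a\big[(M_a+\alpha_{ax})\log(M_a+\alpha_{ax})-(M_a+\alpha_a)\log(M_a+\alpha_a)\big].$$

This is strictly convex in $(M_a)_a$, and so it is not constant when $N\ge2$. For a prior, choose $g,h,x$ with $\int\Lambda_{gx}^{N-2}(\Lambda_{gx}-\Lambda_{hx})^2d\nu>0$. Expanding the square shows that this integral would vanish if $\tilde s$ were constant.

Second, let $P(p,v)$ be the mean of $\tilde s$ when the labels are drawn from $p$ and the answers from $v$, all independently. Let $e_x$ be the unit vector at $x$. By linear independence of the Bernstein polynomials, $P(\cdot,e_x)$ is not constant on the simplex. The same holds for $P(\cdot,v)$ with some positive $v$ near $e_x$. The maximizers of this polynomial form a null set. Hence there is a positive $\rho$ none of whose permutations is a maximizer. Let $p^*$ be a maximizer.

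Finally, if all rows of $\pi$ equal $v$, then $\langle w(Q),\tilde s\rangle=P(p,v)$, where $p$ is the vector of column sums of $Q$. So $Q=\rho\,p^{*\top}$ strictly beats each of the $K!$ matrices in $\mathcal Q(\rho)$ with $\ell=0$. These strict inequalities persist for $\pi=(1-t)\mathbf 1v^\top+tI$ with small $t>0$. This crowd satisfies Assumption 1 and has no adversaries. Lemma 7 completes the proof. ∎

**Proof of Proposition 6.** Here $s=-2\log2$ if the two labels agree and the two answers differ, and $s=0$ otherwise. The answers differ with probability $(1-q)/2$ if the true classes agree, and with probability $(1+q)/2$ otherwise. Put $v_g=Q_{g1}-Q_{g2}\in[-\rho_g,\rho_g]$. Since $\sum_aQ_{ga}Q_{ha}=(\rho_g\rho_h+v_gv_h)/2$, maximizing $\Phi$ amounts to minimizing

$$v_1^2+v_2^2+2bv_1v_2,\qquad b=\frac{1+q}{1-q}>1 .$$

Assume that $\rho_1\le\rho_2$. The minimum is negative, so at a minimizer $v_1v_2<0$. Optimizing each coordinate gives $|v_1|=\min(\rho_1,b|v_2|)$ and $|v_2|=\min(\rho_2,b|v_1|)$. As $b>1$, these equations force $|v_1|=\rho_1$ and $|v_2|=\min(\rho_2,b\rho_1)$. Hence

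$$\ell(Q)=\frac{1-|v_1-v_2|}2=\frac{(\rho_2-b\rho_1)_+}2,$$

which is the stated value. Now apply Theorem 1. ∎

## Appendix B. Proofs of Theorems 2 and 3

Let $\beta_N(q)=\mathbb E[Y\log Y]$ for $Y\sim{\rm Bin}(N,q)$.

**Lemma 8.**

*(i) The function $\psi$ is continuous on $[0,\infty)$, with $\psi(0)=0$ and $\psi(\lambda)=\frac12+\frac1{12\lambda}+O(\lambda^{-3/2})$ as $\lambda\to\infty$.*

*(ii) Uniformly in $q\in[0,1]$, $\ \beta_N(q)=Nq\log(Nq)+\psi(Nq)-q/2+o(1)$ as $N\to\infty$.*

*(iii) Uniformly for $Nq\ge2$, $\ \beta_N'(q)=N(1+\log Nq)-\frac12+O\big(N(Nq)^{-3/2}\big)$.*

*Proof.* If $Y\ge0$ has mean $\lambda$ and $\zeta=Y/\lambda-1$, then

$$\mathbb E[Y\log Y]-\lambda\log\lambda=\lambda\,\mathbb E\big[(1+\zeta)\log(1+\zeta)-\zeta\big].$$

Uniformly on $\zeta\ge-1$, the bracket equals $\zeta^2/2-\zeta^3/6+\zeta^4/12+O(|\zeta|^5)$. It also equals $\zeta^2/2+O(|\zeta|^3)$. The second, third, and fourth Poisson central moments are $\lambda$, $\lambda$, and $3\lambda^2+\lambda$, and $\mathbb E|\zeta|^5=O(\lambda^{-5/2})$. This gives the expansion in (i), and the rest of (i) is immediate.

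For (ii), it suffices to consider sequences along which $Nq$ has a limit in $[0,\infty]$. If the limit is finite, use Poisson convergence and uniform integrability. If it is infinite, the second expansion gives $\beta_N(q)-Nq\log Nq=(1-q)/2+o(1)$, while $\psi(Nq)\to1/2$.

For (iii), let $Y'\sim{\rm Bin}(N-1,q)$, and let $\xi$ be independent and uniform on $[0,1]$. Then

$$\beta_N'(q)=N\,\mathbb E\big[(Y'+1)\log(Y'+1)-Y'\log Y'\big]=N\big(1+\mathbb E\log(Y'+\xi)\big).$$

Now put $\zeta=(Y'+\xi)/(Nq)-1$. We have

$$\mathbb E\zeta=\frac{1/2-q}{Nq},\qquad\mathbb E\zeta^2=\frac{1-q}{Nq}+O((Nq)^{-2}),\qquad\mathbb E|\zeta|^3=O((Nq)^{-3/2}).$$

On $\zeta\ge-1/2$, use $\log(1+\zeta)=\zeta-\zeta^2/2+O(|\zeta|^3)$. The event $\zeta<-1/2$ has probability exponentially small in $Nq$, and on it $|\log(1+\zeta)|\le\log Nq+|\log\xi|$. Its contribution is negligible by the Cauchy–Schwarz inequality. Thus $\mathbb E\log(1+\zeta)=-1/(2N)+O((Nq)^{-3/2})$. ∎

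**Decomposition of $\Phi$.** Suppose that the workload is the constant $N$. Let $y^a$ be $N$ times column $a$ of $Q$. For $y\in[0,\infty)^K$, put $|y|=\sum_gy_g$ and $\bar\pi(y)=\sum_gy_g\pi_g/|y|$. Given $\pi$, the counts $M_{ax}$ and $M_a$ are binomial, so

$$\Phi(Q)=\mathbb E\sum_a\Big[\sum_x\beta_N\big(p_a\bar\pi_x(y^a)\big)-\beta_N(p_a)\Big].\tag{2}$$

Define the information loss $d$ and the overfitting gain $\omega$ by

$$d(y)=\mathbb E\sum_gy_g\,{\rm KL}(\pi_g\|\bar\pi(y))=\mathbb E\min_v\sum_gy_g\,{\rm KL}(\pi_g\|v),$$

$$\omega(y)=\mathbb E\,\varphi(|y|,\bar\pi(y)),\qquad\varphi(\lambda,v)=\sum_x\psi(\lambda v_x)-\psi(\lambda),$$

with $d(0)=\omega(0)=0$. When we substitute Lemma 8(ii) into (2), the terms $q/2$ cancel. Writing $H$ for entropy, we obtain, uniformly in $Q$ and in the crowd,

$$\Phi(Q)=-N\sum_g\rho_g\,\mathbb EH(\pi_g)+\sum_a\big[\omega(y^a)-d(y^a)\big]+o(1).\tag{3}$$

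The first term is constant on $\mathcal Q(\rho)$.

By Lemma 8(i), $\varphi$ is bounded. Uniformly over probability vectors $v$ with entries at least $\eta$, it tends to $0$ as $\lambda\to0$, and

$$\varphi(\lambda,v)=\frac{K-1}2+\frac{\sum_xv_x^{-1}-1}{12\lambda}+O(\lambda^{-3/2})\qquad(\lambda\to\infty).\tag{4}$$

So $\varphi$ extends continuously to $\lambda\in[0,\infty]$ and approaches its limit at infinity from above. In particular, $\kappa_K$ is positive and is attained at some $\lambda^*\in(0,\infty)$.

We also need the derivative of $\Phi$ when mass is moved from entry $(g,a)$ to entry $(g,g)$. By (2) and Lemma 8(iii), if $N\min_bp_b$ is large, this derivative equals

$$N\,\mathbb E\big[{\rm KL}(\pi_g\|\bar\pi(y^a))-{\rm KL}(\pi_g\|\bar\pi(y^g))\big]+O\Big(N\big(N\min_bp_b\big)^{-3/2}\Big).\tag{5}$$

**Proof of Theorem 2(a).** Suppose that $p_a\to0$ along a sequence of maximizers, with $\rho$ allowed to vary. Pass to a subsequence converging to some $Q$, and choose a column $b$ with $p_b\ge1/K$ in the limit. Let $Q'$ be obtained by replacing both columns $a$ and $b$ by their average. This operation preserves row sums, so optimality and continuity give $\Phi(Q')\le\Phi(Q)$.

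Column $a$ of $Q$ is zero. A record under $Q'$ is therefore obtained from a record under $Q$ by changing each label $b$ to $a$ with probability $1/2$. This never decreases $s$, because the fitted rows $a$ and $b$ may be taken equal. It increases $s$ with positive probability. Indeed, take a record of length $N_{\max}$ with all labels $b$, one answer $1$, and all other answers $2$. Changing only the label of the answer $1$ raises $s$ from a negative value to zero. Hence $\Phi(Q')>\Phi(Q)$, a contradiction.

The last assertion follows from $\ell(Q)\ge\min_ap_a-\rho_{\min}$. ∎

**Proof of Theorem 2(b).** In each step we take a sequence of triples $(N,\rho,Q)$ with $Q\in\mathcal Q^*(\rho)$ that violates the claim, and we pass to subsequences freely.

First, we show that all column sums are at least $2c/N$, which gives the lower bound. Suppose that $|y^a|=Np_a\to0$. By part (a), $N\to\infty$. Average column $a$ with a column $b$ that has $p_b\ge1/K$. Since $d$ is homogeneous of degree one, the new loss of these two columns is

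$$d(y^a+y^b)\le d(y^b)+|y^a|\log(1/\eta)=d(y^b)+o(1).$$

Their total gain rises from $(K-1)/2+o(1)$ to $K-1+o(1)$. By (3), this contradicts optimality.

Second, suppose that $N\ell(Q)\to\infty$. Comparing $Q$ with ${\rm diag}\,\rho$ in (3) gives $\sum_ad(y^a)=O(1)$. Pinsker's inequality gives

$$d(y)\ge\tfrac14\min(y_g,y_h)\,\mathbb E\|\pi_g-\pi_h\|_1^2\qquad(g\ne h).$$

We may assume that each entry of $NQ$ is bounded or tends to infinity. By the last display, each column has at most one divergent entry. If the same were true of each row, one permutation would cover all divergent entries, and $N\ell(Q)$ would be bounded. So some row $g$ has divergent entries in two columns $a$ and $b$.

If $y_g\to\infty$ and the other entries of $y$ are bounded, then $\bar\pi(y)=\pi_g+O(1/y_g)$ and $y_g{\rm KL}(\pi_g\|\bar\pi(y))=O(1/y_g)$. Therefore

$$d(y)=\sum_{h\ne g}y_h\,\mathbb E\,{\rm KL}(\pi_h\|\pi_g)+o(1).\tag{6}$$

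By (4), we can fix $\lambda$ with $\omega(\lambda e_g)>(K-1)/2$. Replace $(y^a,y^b)$ by $(\lambda e_g,\ y^a+y^b-\lambda e_g)$. By (6) and $d(\lambda e_g)=0$, the total loss changes by $o(1)$. The total gain increases by $\omega(\lambda e_g)-(K-1)/2+o(1)$. This contradicts optimality, and so $e_+\le C/N$.

Finally, suppose that $N\rho_{\min}\to\infty$ and $\ell(Q)>0$. By the second step, after permuting columns, the off-diagonal mass of $Q$ is $O(1/N)$. Hence, for every $b$, we have $Np_b\to\infty$ and $\bar\pi(y^b)-\pi_b\to0$ uniformly. Choose $g\ne a$ with $Q_{ga}>0$. The derivative (5) equals $N(\mathbb E\,{\rm KL}(\pi_g\|\pi_a)+o(1))>0$, which again contradicts optimality. ∎

**Proof of Theorem 3.** For large $N$, we may take $\eta=1/(2K)$. A second-order expansion of the KL divergence gives $\sum_ad(y^a)=V(Q)+o(1)$ uniformly in $Q$, where

$$V(Q)=\frac K2\sum_a\mathbb E\min_{v\in\mathbb R^K}\sum_gQ_{ga}\|\Delta_g-v\|_2^2=\sum_{a:\,p_a>0}\ \sum_{g<h}\frac{Q_{ga}Q_{ha}}{p_a}D_{gh}.$$

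The first expression shows that $V$ is concave, and the second that it is continuous. By uniform continuity of $\varphi$, we have $\omega(y)=\varphi(|y|,\mathbf 1/K)+o(1)$ uniformly in $y$.

First, we identify the limiting problem. Let $k(Q)$ be the number of zero columns of $Q$, and let $Q^\infty$ be a limit of maximizers along a sequence $N\to\infty$. Along that sequence, the sum over $a$ in (3) is at most

$$K(K-1)/2+\kappa_Kk(Q^\infty)-V(Q^\infty)+o(1).$$

Conversely, take any $Q\in\mathcal Q(\rho)$, and move mass $\lambda^*/N$ from a fixed positive entry into each zero column, within the same row. The sum then equals $K(K-1)/2+\kappa_Kk(Q)-V(Q)+o(1)$. Hence $Q^\infty$ maximizes $\kappa_Kk-V$ on $\mathcal Q(\rho)$.

Second, let $\gamma<\kappa_K$. Merging the pair of classes that defines $\gamma$ gives the value $\kappa_K-\gamma>0$. Since $V\ge0$, the matrix $Q^\infty$ must have a zero column. Under any permutation, the class matched to this column is entirely mislabeled. So $\ell(Q^\infty)\ge\rho_{\min}$, which proves (b).

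Third, we show that $V\ge\gamma k$. Among the matrices that vanish on a given set of columns, the concave function $V$ attains its minimum at a vertex. At a vertex, each row has one nonzero entry. A column that receives a nonempty set $S$ of classes contributes

$$\sum_{g<h\text{ in }S}\frac{\rho_g\rho_hD_{gh}}{\rho(S)}\ge\gamma\sum_{g<h\text{ in }S}\frac{\rho_g+\rho_h}{\rho(S)}=\gamma(|S|-1).$$

Summing over the nonzero columns proves the claim.

Finally, let $\gamma>\kappa_K$. The matrix ${\rm diag}\,\rho$ has value zero, so the third step forces $k(Q^\infty)=0$ and $V(Q^\infty)=0$. Thus $Q^\infty={\rm diag}\,\rho$ after permuting columns. Suppose that infinitely many maximizers in the sequence have $Q_{ga}>0$ for some $g\ne a$. Their derivative (5) tends to $D_{ga}>0$, a contradiction. As this applies to every convergent sequence of maximizers, (a) follows. ∎

## Appendix C. Proof of Theorem 5

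Put

$$T_L(w)=\max_\nu\,\langle w,\log f_\nu\rangle,\qquad F_L(A)=m\,T_L(\hat w(A)).$$

The vectors $f_\nu$ form a compact subset of $[0,1]^{\mathcal Z}$. Each is determined by the moments of degree at most $N_{\max}$ of the $K^2-K$ free matrix entries. By Carathéodory's theorem, this set is the same for all $L\ge L_0$, and it then contains the vector $f_{\mathcal P}(z)=\mathbb E\prod_t\pi_{a_tx_t}$. In particular, there are only finitely many distinct functions $F_L$.

The function $T_L$ is continuous. Indeed, replace each entry $\Lambda^l_{ax}$ by $(1-\delta)\Lambda^l_{ax}+\delta/K$. The new value of $f_\nu(z)$ is at least $(1-\delta)^{N_{\max}}$ times the old one, and at least $(\delta/K)^{N_{\max}}$. So $T_L$ is a uniform limit of Lipschitz functions.

All entries of $w^*$ are positive. Hence $f_\nu>0$ whenever $\nu$ is optimal for $w^*$.

**Lemma 9 (data processing).** *For all $L$ and all $Q\in\mathcal Q(\rho)$, we have $T_L(w(Q))\le T_L(w^*)$. The inequality is strict for every $Q$ with $\ell(Q)>0$ if and only if $L$ is admissible.*

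*Proof.* Let $B_{ga}=Q_{ga}/\rho_g$. For a mixture $\nu$, let $B\nu$ have the same weights and the matrices $B\Lambda^l$. This is again a mixture of $L$ stochastic matrices.

In the construction of $Z\sim w(Q)$, put $Z^*=((g_t,x_t))_t$, so that $Z^*\sim w^*$. Given $Z^*$, the labels $a_t$ are independent with laws $B_{g_t}$. Therefore

$$\mathbb E[f_\nu(Z)\mid Z^*]=f_{B\nu}(Z^*).\tag{7}$$

Take $\nu$ optimal for $w(Q)$. By Jensen's inequality,

$$T_L(w(Q))=\mathbb E\log f_\nu(Z)\le\mathbb E\log f_{B\nu}(Z^*)\le T_L(w^*).$$

Suppose that equality holds and $\ell(Q)>0$. Then $B\nu$ is optimal for $w^*$, and $f_\nu(Z)=f_{B\nu}(Z^*)$ almost surely. Every row of $Q$ is nonzero and $\ell(Q)>0$, so some column has positive entries in two rows $g\ne h$. Choose a map $\sigma:[K]\to[K]$ with $\sigma(g)=\sigma(h)$ and $Q_{k,\sigma(k)}>0$ for all $k$. For every value of $Z^*$, the event that $a_t=\sigma(g_t)$ for all $t$ has positive probability. So the mixture whose $k$-th rows are $\Lambda^l_{\sigma(k)}$ has likelihood vector $f_{B\nu}$. It is optimal for $w^*$, and its rows $g$ and $h$ coincide. Thus $L$ is not admissible.

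Conversely, if rows $g$ and $h$ of an optimal mixture coincide, then giving both classes the label $g$ attains equality. ∎

**Lemma 10.** *Statements (a) and (b) of Theorem 5 hold.*

*Proof.* Suppose that $\nu$ is optimal for $w^*$ and that its rows $g\ne h$ coincide in every cluster. We derive a contradiction in each case.

(a) Consider a record of length $N_{\max}$ whose labels all equal $g$ and whose answers include both $g$ and $h$. Since $f_\nu>0$, some cluster $l$ has $\tau_l,\Lambda^l_{gg},\Lambda^l_{gh}>0$. In this cluster, add $\delta\rho_h(e_g-e_h)$ to row $g$ and subtract $\delta\rho_g(e_g-e_h)$ from row $h$. This is feasible for small $\delta>0$. The derivative of $\mathbb E\log f_\nu(Z^*)$ at $\delta=0$ is

$$\mathbb E\sum_tW_t\,\big(\rho_h\mathbf 1\{g_t=g\}-\rho_g\mathbf 1\{g_t=h\}\big)\big(\mathbf 1\{x_t=g\}-\mathbf 1\{x_t=h\}\big),$$

where $W_t=\tau_l\prod_{u\ne t}\Lambda^l_{g_ux_u}/f_\nu(Z^*)\ge0$.

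Condition on $N$, on $\pi$, and on all pairs except the $t$-th. Because rows $g$ and $h$ coincide, $W_t$ is the same function $W_t(x_t)$ for $g_t=g$ and for $g_t=h$. The conditional mean of the $t$-th term is therefore

$$\rho_g\rho_h\big[(\pi_{gg}-\pi_{hg})W_t(g)+(\pi_{hh}-\pi_{gh})W_t(h)\big]\ge0 .$$

It is positive when $\pi_{gg}>\pi_{hg}$ and all other pairs equal $(g,g)$. This event has positive probability, which contradicts optimality.

(b) The vector $f_{\mathcal P}$ is feasible, and it is the true law of the answers given the workload and the true labels. Gibbs' inequality gives $f_\nu=f_{\mathcal P}$. Summing out all but two answers in records of length $N_{\max}$ shows that $\nu$ and $\mathcal P$ have the same second moments. Hence $\mathbb E\|\pi_g-\pi_h\|_2^2=0$, contrary to Assumption 1. ∎

**Lemma 11.** *Let $L$ be admissible. There are $c,c_0,C>0$ such that, with probability tending to one,*

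$$F_L(G)-F_L(A)\ge cm\big(\mathscr L(A,G)-Ce^{-c_0r}\big)\qquad\text{for all }A\in[K]^n.$$

*Proof.* Put $\varepsilon=\mathscr L(A,G)$. Since $F_L$ is invariant under renaming the labels, we may assume that $A$ and $G$ differ on exactly $n\varepsilon$ tasks. Fix a small $\varepsilon_1>0$. For $\varepsilon\ge\varepsilon_1$, the claim follows from (1), Lemma 9, and the continuity of $T_L$. Assume from now on that $0<\varepsilon<\varepsilon_1$.

First, we control the fitted mixture. Let $\nu$ be optimal for $w^*$, and let $g\ne h$. There are records $z,z'$ with $f_\nu(z)\ne f_\nu(z')$ such that $z'$ is obtained from $z$ by changing one label from $g$ to $h$. Otherwise, copying row $g$ into row $h$ in every cluster would leave $f_\nu$ unchanged, contrary to admissibility.

As $w\to w^*$, every limit point of optimal vectors for $w$ is optimal for $w^*$. By compactness, there is $\alpha>0$ such that every optimizer $\nu$, for every $w$ near $w^*$, satisfies

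$$\min_zf_\nu(z)\ge\alpha,\qquad\max_{z,z'}|f_\nu(z)-f_\nu(z')|\ge\alpha\quad\text{for each }g\ne h,\tag{8}$$

where the maximum is over pairs $z,z'$ as above. By (1), if $\varepsilon_1$ is small, then with probability tending to one this applies to $w=\hat w(A)$ for all the labelings considered.

Let $\nu$ now be optimal for $\hat w(A)$. Put $B_{ga}=Q^A_{ga}/\rho^n_g$, $u=\log f_\nu$, and $u'=\log f_{B\nu}$. Since $B=I+O(\varepsilon)$, we have $\|u\|_\infty=O(1)$ and $\|u-u'\|_\infty=O(\varepsilon)$.

Second, we bound the gap in Jensen's inequality, treating $A$ and $\nu$ as fixed. Construct $(Z,Z^*)$ from $Q^A$ as in Lemma 9, and put $R=f_\nu(Z)/f_{B\nu}(Z^*)$. By (7), $\mathbb ER=1$. Some off-diagonal entry $Q^A_{gh}$ is at least $\varepsilon/K^2$. For the corresponding pair in (8), the event $\{Z^*=z,\ Z=z'\}$ has probability at least a constant times $\varepsilon$. On this event $|R-1|\ge\alpha/2$, provided that $\varepsilon_1$ is small. Since $R-1-\log R\ge0$, there is $c_1>0$ with

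$$\langle w(Q^A),u\rangle-\langle w(Q^G),u'\rangle=-\mathbb E[R-1-\log R]\le-c_1\varepsilon.\tag{9}$$

Third, we bound the fluctuation

$$E_A=\hat w(A)-\hat w(G)-w(Q^A)+w(Q^G).$$

For fixed $A$ and $z$, the variables $\mathbf 1\{z_j(A)=z\}-\mathbf 1\{z_j(G)=z\}$ are independent and bounded by one. They vanish unless worker $j$ picks a task on which $A$ and $G$ differ, which has probability at most $N_{\max}\varepsilon$.

Under sampling with replacement, the event that some task is repeated has probability $O(1/n)$. Given the workload, it is independent of any single draw. Conditioning on its complement therefore changes the mean of these variables by $O(\varepsilon/n)$. Thus $\|\mathbb EE_A\|_\infty=O(\varepsilon/n)$.

Fix $\delta>0$. By Bernstein's inequality, there is $c_2>0$ such that for large $n$ and any $\bar\varepsilon\ge\varepsilon$,

$$\mathbb P(\|E_A\|_\infty>\delta\bar\varepsilon)\le2|\mathcal Z|e^{-c_2m\bar\varepsilon}.$$

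Take $c_0=c_2/4$ and $\bar\varepsilon=\max(\varepsilon,e^{-c_0r})$. For large $r$, the number of labelings at distance $n\varepsilon$ from $G$ is at most

$$e^{n\varepsilon\log(eK/\varepsilon)}\le e^{n\bar\varepsilon\log(eK/\bar\varepsilon)}\le e^{c_2m\bar\varepsilon/2}.$$

So $\|E_A\|_\infty\le\delta\bar\varepsilon$ for all $A$, except with probability at most $2|\mathcal Z|\sum_{k\ge1}e^{-c_2rk/2}\to0$.

Finally, $B\nu$ is a feasible mixture for $G$. By (1) and (9),

$$
\begin{aligned}
\frac{F_L(A)-F_L(G)}m&\le\langle\hat w(A),u\rangle-\langle\hat w(G),u'\rangle\\
&=\langle w(Q^A),u\rangle-\langle w(Q^G),u'\rangle+\langle E_A,u\rangle+\langle\hat w(G)-w(Q^G),u-u'\rangle\\
&\le-c_1\varepsilon+\delta|\mathcal Z|\log(1/\alpha)\,\bar\varepsilon+o_P(1)\,\varepsilon ,
\end{aligned}
$$

uniformly in $A$. Choosing $\delta$ small proves the lemma. ∎

**Proof of Theorem 5.** By Lemma 10, only the error bound remains. There are finitely many distinct functions $F_L$, so Lemma 11 holds simultaneously for all admissible $L$, with common constants. We work on that event.

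Let $\rho^A$ be the class frequencies of $A$. The maximum of $\log p(X,A)$ over the parameters of the WC model is

$$J(A)=F_L(A)-nH(\rho^A).$$

Since $\rho_{\min}>0$, we have $|H(\rho^A)-H(\rho^n)|=O(\mathscr L(A,G))$. As $n/m\to0$, after adjusting the constants,

$$J(G)-J(A)\ge cm\big(\mathscr L(A,G)-\varepsilon_0\big),\qquad\varepsilon_0=Ce^{-c_0r}.\tag{10}$$

First, we treat the two estimators together. Let $\mu$ be the fitted posterior or variational distribution of the labeling. The maximal objective has the form $\mathbb E_\mu\Gamma(A)+H(\mu)$, where $\Gamma\le J$ and $\mu\propto e^\Gamma$. For maximum likelihood, $\Gamma(A)$ is the fitted $\log p(X,A)$. For the mean-field method, $\Gamma(A)$ is its variational lower bound under the fitted cluster memberships. That bound is additive over tasks, so $\mu\propto e^\Gamma$ is indeed the optimal product distribution.

In both cases the maximal objective is at least $J(G)$. For the mean-field method, this follows by taking the point mass at $G$, given which the posterior of the memberships factorizes. The estimator $\hat G$ maximizes $\Gamma$. Hence

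$$\min\{J(\hat G),\ \mathbb E_\mu J(A)\}\ge\mathbb E_\mu\Gamma(A)\ge J(G)-H(\mu).$$

Combining this with (10) gives

$$\max\{\mathscr L(\hat G,G),\ \mathbb E_\mu\mathscr L(A,G)\}\le\varepsilon_0+\frac{H(\mu)}{cm}.\tag{11}$$

Second, we bound the entropy. By the Gibbs variational inequality,

$$
\begin{aligned}
H(\mu)&\le\frac{cm}2\,\mathbb E_\mu\mathscr L(A,G)+\log\sum_Ae^{-cm\mathscr L(A,G)/2}\\
&\le\frac{cm}2\,\mathbb E_\mu\mathscr L(A,G)+\log K!+nKe^{-cr/2}.
\end{aligned}
$$

With (11), this yields $H(\mu)\le cm\varepsilon_0+2\log K!+2nKe^{-cr/2}$.

Finally, substituting back into (11), we obtain

$$\mathscr L(\hat G,G)\le2\varepsilon_0+\frac{2K}{cr}e^{-cr/2}+\frac{2\log K!}{crn}.$$

For large $r$, the last term is below $1/(2n)$. The error rate is either zero or at least $1/n$, so it is at most twice the sum of the first two terms. This is at most $e^{-c'r}$ for some $c'>0$ and all large $r$. ∎
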